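# Slice-wise Operations on Measures: A Structure Theorem with a Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** The Radon barycenter applies a 1-D rule to every projection of several measures, and then looks for a measure with the resulting projections. This article studies the rules for which such a probability measure always exists. We consider continuous operations on compactly supported measures that fix the Dirac mass at the origin. In each dimension $d\ge2$, every such slice-wise operation is a convex combination of two operations. The first is a sampling operation: it returns the law of a random linear combination of the means of the inputs and of independent samples from them. The second spreads almost every cloud of $2^n$ points over Hausdorff dimension at least $d-1$, up to a mass that vanishes as $n\to\infty$. The threshold $d-1$ is sharp. The rules that work in all dimensions are exactly the sampling rules, with Gaussian terms allowed. The main step is a range theorem: a continuous consistent family of $d$-dimensional projections comes from a single probability measure as soon as its $(d-1)$-dimensional members are singular. Finally, for affine-covariant averaging rules on centered inputs, the worst-case inconsistency is comparable to the distance from a linear mixture, up to a factor proportional to the number of inputs.

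**Keywords** Radon transform · Barycenter of measures · Hausdorff dimension · Exchangeability

## 1 Introduction

A probability measure on $\mathbb R^d$ is determined by its 1-D projections, and many computations that are expensive in $\mathbb R^d$ are cheap on a line. This suggests a general recipe: project the inputs, combine them on each line, and invert the Radon transform. Bonneel, Rabin, Peyré and Pfister [5] defined the Radon barycenter in this way, combining the slices by quantile averaging.

They observed that the combined slices need not be the projections of any measure. They also showed that this is the only difference between the Radon barycenter, which is explicit, and the sliced barycenter, which requires an optimization [5, Proposition 10]. This raises a question about the recipe itself: which operations on measures can be computed exactly, one slice at a time?

For continuous operations that fix the Dirac mass at the origin, we give an explicit answer in two cases. In the first, the 1-D rule has to work in every dimension. In the second, it has to work in a single dimension $d\ge2$, and point clouds are sent to measures of dimension less than $d-1$.

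### 1.1 Previous work

*Sliced transport.* Slice-wise interpolation also underlies the Radon cumulative distribution transform [15]. Park and Slepčev [18] and Kitagawa and Takatsu [14] proved that quantile averaging can leave the set of Radon transforms of probability measures. Hopper [11] constructed families for which it does not. These works concern one particular rule.

*Operations that commute with projections.* The closest model for this article is the classification by Gardner, Hug and Weil [9] of projection covariant operations on convex bodies. A 1-D projection of a convex body is described by two numbers, whereas a slice of a measure is an arbitrary probability law. In opinion pooling, McConway [17] derived linear mixtures from commutation with all marginalizations, which is a much stronger requirement than commutation with linear maps.

*Consistent projections.* The classical moment conditions for the range of the Radon transform [10] do not address positivity. Schoenberg's radial functions [19] show that a function can be positive definite on all $d$-dimensional subspaces without being positive definite. In infinite dimension, symmetric positive definite functions are classically analyzed through exchangeability [6]. We follow this idea, using Kallenberg's representation theorem [13].

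*Singular measures.* De Philippis and Rindler [7] proved that a singular measure cannot carry a full set of independent divergence-free fields. Their theorem builds on work of Alberti [1] and of Alberti and Marchese [2]. We use it to show that certain lines through a typical point lie in a hyperplane, in the spirit of "planiness" in the Kakeya problem [4]. Generic projections of a given low-dimensional measure are known to be almost surely injective [3]. In our setting, the existence of that measure is what must be proved.

### 1.2 Contributions

Theorem 1 is a local-to-global principle for continuous consistent families of $d$-dimensional projections. For almost every member of the family, the part of dimension less than $d-1$ is the projection of one fixed positive measure. No moment assumption is needed.

Theorem 2, our main result, deduces the structure of continuous slice-wise operations in any fixed dimension $d\ge2$. Such an operation is a convex combination of an explicit sampling operation and an operation that spreads point clouds. Theorem 3 classifies the continuous rules that work in all dimensions. Corollary 1 characterizes convolution, in analogy with the characterization of Minkowski addition in [9].

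Theorem 4 concerns averaging rules that are only approximately consistent, like the rule of [5]. On centered inputs, it bounds the distance from a linear mixture linearly in terms of the worst-case inconsistency.

### 1.3 Notations

We fix $I=\{1,\dots,k\}$ and write $\Lambda_I$ for the simplex of weights. The set of probability measures on $\mathbb R^d$ is $\mathscr P(\mathbb R^d)$, and $\mathscr P_c(\mathbb R^d)$ consists of those with compact support. Push-forward is denoted by $\sharp$ and acts on tuples $\mu=(\mu_i)_{i\in I}$ entry by entry. We set $P_\xi(x)=\langle x,\xi\rangle$. The mean and covariance of $\mu_i$ are $m_i$ and $\Sigma_i$. The symbol $\delta_x$ also denotes the tuple $(\delta_x,\dots,\delta_x)$.

The Fourier transform of $\nu$ is $\hat\nu$. The words "singular" and "almost every" refer to Lebesgue measure unless another measure is named, and $\nu^s$ is the singular part of $\nu$.

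A *cloud of size $N$* is a matrix $X\in\mathbb R^{d\times kN}$, made of $k$ blocks of $N$ columns. It defines the tuple $\mu_X$ whose $i$-th entry is the empirical measure of the $i$-th block.

## 2 Slice-wise Operations

### 2.1 Operations and Rules

An *operation* on $\mathbb R^d$ is a map $B:\mathscr P_c(\mathbb R^d)^I\to\mathscr P(\mathbb R^d)$. A *rule* is an operation on $\mathbb R$. An operation is *continuous* if its output converges weakly whenever its inputs converge weakly with uniformly bounded supports. From now on, $d\ge2$.

**Definition 1** (Slice-wise operation)**.** *An operation $B$ on $\mathbb R^d$ is slice-wise if $B(\delta_0)=\delta_0$ and, for each $\theta\in\mathbb S^{d-1}$, the measure $P_\theta\sharp B(\mu)$ depends only on $P_\theta\sharp\mu$.*

The condition $B(\delta_0)=\delta_0$ excludes the addition of a noise unrelated to the inputs. The definition allows a different rule in each direction, but these rules turn out to coincide.

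**Proposition 1.** *The following are equivalent.*

*(a) $B$ is slice-wise.*

*(b) There is a rule $F$, called the rule of $B$, such that*
$$P_\xi\sharp B(\mu)=F(P_\xi\sharp\mu)\quad\text{for all }\mu\text{ and all }\xi\in\mathbb R^d.\tag{1}$$

*(c) $B(A\sharp\mu)=A\sharp B(\mu)$ for all $\mu$ and all $A\in\mathbb R^{d\times d}$.*

*If $B$ is continuous, it suffices to require (c) for invertible $A$.*

Our results therefore apply to every continuous operation that is independent of the choice of linear coordinates. Appendix A contains the proofs for this section.

### 2.2 Sampling Operations

**Definition 2** (Sampling operation)**.** *Let $(a_i,b_i,c_{ij})_{i\in I,\,j\ge1}$ be real random variables with an arbitrary joint law, such that $\sum_{i,j}c_{ij}^2<\infty$ almost surely. The associated sampling operation is*
$$S(\mu)=\mathrm{Law}\Big(\sum_{i\in I}\Big[a_im_i+b_i\Sigma_i^{1/2}G_i+\sum_{j\ge1}c_{ij}(Y_{ij}-m_i)\Big]\Big).\tag{2}$$
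*Here $Y_{ij}\sim\mu_i$, the $G_i$ are standard Gaussian vectors, and all these vectors are independent of each other and of the coefficients.*

The law of the coefficients does not depend on $\mu$. Examples include convolutions, mixtures, the law of a sample mean, and the Gaussian with the same mean and covariance as an input. In dimension one, we call (2) a *sampling rule*.

**Proposition 2.** *Formula (2) defines a continuous slice-wise operation in every dimension. Its rule is the sampling rule with the same coefficients.*

### 2.3 An Operation Tied to Its Dimension

Schoenberg's examples give slice-wise operations of another kind.

**Proposition 3.** *Let $\zeta$ be uniform on $\mathbb S^{d-1}$. The operation $B^\circ(\mu)=\mathrm{Law}(\Sigma_1^{1/2}\zeta)$ on $\mathbb R^d$ is continuous and slice-wise, and its outputs are supported on sets of dimension at most $d-1$. Its rule is not the rule of any slice-wise operation on $\mathbb R^{d+1}$. In particular, $B^\circ$ is not a sampling operation.*

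## 3 Consistent Families of Projections

### 3.1 Thin Measures

A subset of a Euclidean space is *thin* if it is covered by countably many Borel sets of Hausdorff dimension less than $d-1$. A finite positive measure is thin if it is carried by a thin set. Every finite positive measure $\nu$ is uniquely the sum of a thin measure $\nu^{\rm th}$ and a measure that vanishes on thin sets.

**Lemma 1.** *The map $\nu\mapsto\nu^{\rm th}$ is Borel and commutes with invertible linear maps. If $\nu$ is a measure on $\mathbb R^q$ and $r\ge d-1$, then $(A\sharp\nu)^{\rm th}=A\sharp\nu^{\rm th}$ for almost every $A\in\mathbb R^{r\times q}$.*

This is a standard form of the Marstrand–Mattila projection theorem [16]. Appendix B recalls the argument and proves Theorem 1 below.

### 3.2 A Range Theorem

**Definition 3** (Consistent family)**.** *A consistent family is a weakly continuous map $M\in\mathbb R^{d\times N}\mapsto\nu_M\in\mathscr P(\mathbb R^d)$ such that $\nu_{AM}=A\sharp\nu_M$ for all $A\in\mathbb R^{d\times d}$.*

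For $L\in\mathbb R^{(d-1)\times N}$ and $v\in\mathbb R^N$, let $(L;v)$ be the matrix obtained by appending the row $v^T$ to $L$. The marginal of $\nu_{(L;v)}$ on the first $d-1$ coordinates does not depend on $v$. We denote it by $\nu_L$.

Every $\pi\in\mathscr P(\mathbb R^N)$ gives a consistent family $\nu_M=M\sharp\pi$. The next theorem is a converse for singular families.

**Theorem 1.** *Let $(\nu_M)$ be a consistent family.*

*(i) If $\nu_L$ is singular for all $L$ in a set of positive measure, then there is a unique $\pi\in\mathscr P(\mathbb R^N)$ such that $\nu_M=M\sharp\pi$ for all $M$.*

*(ii) In general, there is a largest thin positive measure $\pi$ on $\mathbb R^N$ such that $M\sharp\pi\le\nu_M$ for all $M$. It satisfies*
$$\nu_M^{\rm th}=M\sharp\pi\quad\text{for almost every }M.\tag{3}$$

For $d=2$, part (i) concerns a weakly continuous family of singular 1-D laws, indexed by the directions of $\mathbb R^N$. If the family is the Radon transform of a probability measure along each great circle, then it is the Radon transform of a probability measure on $\mathbb R^N$.

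## 4 Structure of Slice-wise Operations

### 4.1 Operations in a Fixed Dimension

**Definition 4** (Spreading operation)**.** *An operation $D$ on $\mathbb R^d$ is spreading if there are numbers $q_n\to0$ such that, for almost every cloud $X$ of size $2^n$, the measure $D(\mu_X)$ gives mass at most $q_n$ to every thin set.*

The operation $B^\circ$ is spreading, and so is any operation with absolutely continuous outputs.

**Theorem 2.** *Let $B$ be a continuous slice-wise operation on $\mathbb R^d$, $d\ge2$.*

*(i) There are a number $p\in[0,1]$, a sampling operation $S$ with all $b_i=0$, and a continuous, slice-wise, spreading operation $D$, such that*
$$B(\mu)=p\,S(\mu)+(1-p)\,D(\mu)\quad\text{for all }\mu\in\mathscr P_c(\mathbb R^d)^I.\tag{4}$$
*Moreover, $S(\mu_X)$ is thin for every cloud $X$ of size $2^n$.*

*(ii) Suppose that, for each $n$, the measure $B(\mu_X)$ is thin for a set of clouds of size $2^n$ of positive measure. Then $B$ is a sampling operation.*

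*(iii) The same conclusion holds if, for each $n$, a set of positive measure of clouds of size $2^n$ in the hyperplane $\mathbb R^{d-1}\times\{0\}$ is sent to measures that are singular in this hyperplane.*

By Proposition 3, part (ii) becomes false if "dimension less than $d-1$" is replaced by "dimension at most $d-1$". The threshold is thus sharp for every $d\ge2$.

Part (ii) covers every continuous slice-wise operation that maps point clouds to discrete measures. This is the setting of the Lagrangian discretizations of [5]. Appendix C contains the proofs for this section.

### 4.2 Rules That Work in All Dimensions

**Theorem 3.** *A continuous rule is the rule of a slice-wise operation on $\mathbb R^d$ for every $d\ge2$ if and only if it is a sampling rule.*

Theorem 2(iii) gives a test in the plane. If a continuous rule works for $d=2$ and sends finitely supported measures to singular measures, then it works in every dimension.

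### 4.3 A Characterization of Convolution

**Corollary 1.** *Let $k=2$, and let $B$ be a continuous slice-wise operation on $\mathbb R^d$, $d\ge2$. If $B(\mu,\delta_0)=B(\delta_0,\mu)=\mu$ for all $\mu\in\mathscr P_c(\mathbb R^d)$, then $B(\mu_1,\mu_2)=\mu_1*\mu_2$.*

Associativity, commutativity and bilinearity are not assumed.

## 5 Approximate Slice-wise Barycenters

In applications, a small inconsistency between slices is acceptable. We now measure how much freedom this tolerance gives.

**Definition 5** (Averaging rule)**.** *A rule $F$ is an averaging rule if $F(\alpha,\dots,\alpha)=\alpha$ for all $\alpha\in\mathscr P_c(\mathbb R)$, and if $F$ commutes with the invertible affine maps of $\mathbb R$.*

Quantile averaging is an example. Continuity is not required in this section.

Let $\Theta\subset\mathbb S^{d-1}$ be any set that contains $e_1$, $e_2$ and $(e_1+e_2)/\sqrt2$. It may be finite, as in a discrete Radon transform. With $W_1$ the 1-Wasserstein distance, define
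$$\mathrm{Inc}(F)=\sup_\mu\ \inf_{\nu\in\mathscr P(\mathbb R^d)}\ \sup_{\theta\in\Theta}W_1\big(P_\theta\sharp\nu,\,F(P_\theta\sharp\mu)\big),$$
$$\mathrm{Dev}(F)=\inf_{\lambda\in\Lambda_I}\ \sup_\alpha\ W_1\Big(F(\alpha),\sum_{i\in I}\lambda_i\alpha_i\Big).$$
Here $\mu$ and $\alpha$ range over tuples of centered measures supported in the unit ball of $\mathbb R^d$ and in $[-1,1]$ respectively.

**Theorem 4.** *There is an absolute constant $C$ such that every averaging rule with $k$ inputs satisfies*
$$\mathrm{Inc}(F)\le\mathrm{Dev}(F)\le Ck\,\mathrm{Inc}(F).$$

The proof is given in Appendix D. The point of the estimate is that it is linear, with a constant independent of $d$ and $\Theta$. A rule that departs from cross-fading has a proportional inconsistency on some inputs.

*Remark 1.* The small error reported in [5, Section 5.3] was measured on particular inputs and for a signed reconstruction. The quantity $\mathrm{Inc}(F)$ is a worst case and requires a positive reconstruction, so the two findings are compatible.

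## 6 Conclusion

A continuous slice-wise operation is given by the sampling formula (2) if its rule works in all dimensions. The same is true in a single dimension $d\ge2$ if point clouds are kept below dimension $d-1$, and this threshold cannot be raised.

We do not describe the spreading term of (4) in a fixed dimension, and Proposition 3 shows that any such description must depend on $d$. We also leave open whether the factor $k$ in Theorem 4 is necessary.

## A Proofs of Section 2

*Proof of Proposition 1.* Assume (a), and write $P_\theta\sharp B(\mu)=F_\theta(P_\theta\sharp\mu)$. Let $s\cdot\alpha$ denote the image of $\alpha$ under $t\mapsto st$.

Place a tuple $\alpha$ on the line $\mathbb Re$, where $|e|=1$. Its projections orthogonal to $e$ equal $\delta_0$, so the output also lies on $\mathbb Re$. Hence
$$F_\theta(\langle e,\theta\rangle\cdot\alpha)=\langle e,\theta\rangle\cdot F_e(\alpha).$$
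For $\theta'\ne-\theta$, taking $e$ proportional to $\theta+\theta'$ gives $F_\theta=F_{\theta'}$. All the $F_\theta$ therefore equal one rule $F$. The same identity gives $F(s\cdot\alpha)=s\cdot F(\alpha)$ for $|s|\le1$, and then for all $s$. This proves (b).

Under (b), the images of $B(A\sharp\mu)$ and $A\sharp B(\mu)$ by $P_\xi$ both equal $F(P_{A^T\xi}\sharp\mu)$. The Cramér–Wold theorem gives (c). The choices $A=0$ and $A=\theta\theta^T$ show that (c) implies (a). The last claim follows from the density of invertible matrices, as in [9, Lemma 4.1]. □

*Proof of Proposition 2.* Condition on the coefficients. The series then converges in $L^2$, and the law in (2) commutes with linear maps between spaces of any dimensions. This gives (1).

If the inputs converge, couple their samples optimally for the quadratic cost and use the same $G_i$. The vectors in (2) then converge in conditional $L^2$, hence in probability. □

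*Proof of Proposition 3.* Continuity is clear. By polar decomposition, $A\Sigma^{1/2}=(A\Sigma A^T)^{1/2}O$ with $O$ orthogonal, so Proposition 1(c) holds. Each output is supported on a linear image of $\mathbb S^{d-1}$.

Suppose that the rule works in $\mathbb R^{d+1}$, and take $\Sigma_1=\mathrm{Id}$ there. Every slice of the output $\nu$ is the law of $\zeta_1$. Thus $\nu$ is rotation invariant, and its projection on $\mathbb R^d$ is the law of $\zeta$. So $\nu$ is carried by $\mathbb S^{d-1}\times\mathbb R$. This is impossible, because this cylinder avoids the origin and has zero surface measure in every sphere centered at the origin. □

## B Proofs of Section 3

*Proof of Lemma 1.* Let
$$\underline d(\nu,x)=\liminf_{j\to\infty}\frac{\log\nu(\{y:|y-x|<2^{-j}\})}{\log2^{-j}}.$$
The set $\{\underline d\le s\}$ has dimension at most $s$. The restriction of $\nu$ to $\{\underline d\ge s\}$ vanishes on sets of dimension less than $s$ [8, Chapters 2 and 10]. So $\nu^{\rm th}$ is the restriction of $\nu$ to $\{\underline d<d-1\}$. Since $\underline d$ is jointly Borel, $\nu\mapsto\nu^{\rm th}$ is Borel.

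Linear images of thin sets are thin, which settles the case of invertible maps. It remains to show that if $\nu$ vanishes on thin sets, then so does $A\sharp\nu$ for almost every $A$.

Fix $0<s<d-1$. Since $\underline d\ge d-1$ holds $\nu$-almost everywhere, $\nu$ is an increasing limit of restrictions $\nu'$ with finite energy $\iint|x-y|^{-s}\,d\nu'\,d\nu'$. For a standard Gaussian matrix $A$, we have $\mathbb E|Ax|^{-s}=c|x|^{-s}$ with $c<\infty$, because $s<r$. So $A\sharp\nu'$ almost surely has finite energy, and vanishes on sets of dimension less than $s$. Let $s\uparrow d-1$ along a sequence. □

*Overview of the proof of Theorem 1.* Put $r=d-1$. We collect the measures $\nu_L$ into one measure on pairs $(L,x)$. Consistency provides many flows along straight lines that preserve this measure. At a singular point, the directions of these lines cannot span the whole space. This forces the last coordinate under $\nu_{(L;v)}$ to be a function of $x$ that is linear in $v$, and this function is the required lift to $\mathbb R^N$.

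*Preparatory results.* We use the following theorem of De Philippis and Rindler.

**Theorem A** ([7, Corollary 1.12])**.** *Let $m$ be a positive Radon measure on $\mathbb R^q$. Let $V_1,\dots,V_q$ be bounded Borel vector fields with $\operatorname{div}(V_jm)=0$ in the sense of distributions. Then $V_1(y),\dots,V_q(y)$ are linearly dependent for $m^s$-almost every $y$.*

The cited corollary is stated for normal currents. To obtain this form, apply it to the currents $\chi V_jm$, for a smooth cutoff $\chi\ge0$, and to the restriction of $m$ to $\{\chi>0,\ \det(V_j)\ne0\}$.

We write the points of $\mathbb R^d$ as $(x,z)\in\mathbb R^r\times\mathbb R$.

**Lemma 2.** *For almost every $L$, there is a Borel map $Z_L:\mathbb R^r\to\mathbb R^N$ with the following property. For every $v\in\mathbb R^N$, each positive measure $\gamma\le\nu_{(L;v)}$ with singular $x$-marginal is carried by the graph $\{z=\langle Z_L(x),v\rangle\}$.*

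*Proof.* View $y=(L,x)$ as a matrix in $\mathbb R^{r\times(N+1)}$, and define the Radon measures
$$m(dy)=dL\,\nu_L(dx),\qquad m_v(dy,dz)=dL\,\nu_{(L;v)}(dx,dz).$$
The $y$-marginal of $m_v$ is $m$. So $m_v=m(dy)K_v(y,dz)$ for a probability kernel $K_v$.

Let $\xi\in\mathbb R^r$ and $t\in\mathbb R$. By consistency, the shear $(x,z)\mapsto(x+tz\xi,z)$ maps $\nu_{(L;v)}$ to $\nu_{(L+t\xi v^T;v)}$. Since $dL$ is translation invariant, $m_v$ is invariant under
$$(y,z)\mapsto\big(y+t\,\xi\,(v,z)^T,\ z\big),$$
where $(v,z)$ is a column vector in $\mathbb R^{N+1}$.

Test this invariance against $\varphi(y)1_J(z)$, with $\varphi\in C_c^\infty$ and $J$ a bounded open interval. Differentiating at $t=0$ gives
$$\operatorname{div}\big(\xi\,w_{v,J}^T\;m\big)=0,\qquad\text{where}\quad w_{v,J}(y)=\int_J(v,z)\,K_v(y,dz).\tag{5}$$
The fields $w_{v,J}$ are bounded.

Now restrict to the countably many pairs $(v,J)$ for which $v$ and the endpoints of $J$ are rational. If $N+1$ of the vectors $w_{v,J}(y)$ are independent, then the corresponding matrices $e_a\,w_{v,J}(y)^T$, $1\le a\le r$, form a basis of $\mathbb R^{r\times(N+1)}$. By (5) and Theorem A, the span $H_y$ of all the $w_{v,J}(y)$ therefore has dimension at most $N$, for $m^s$-almost every $y$.

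Fix such a $y$, a rational $v$, and a point $z$ in the support of $K_v(y,\cdot)$. As $J$ shrinks to $z$, we have $w_{v,J}(y)/K_v(y,J)\to(v,z)$. So $(v,z)\in H_y$. It follows that $H_y$ projects onto $\mathbb R^N$, and is the graph of a linear form $v\mapsto\langle Z(y),v\rangle$. Hence
$$K_v(y,\cdot)=\delta_{\langle Z(y),v\rangle}\quad\text{for all rational }v\text{ and }m^s\text{-almost every }y.$$
The map $Z$ can be taken Borel, since its $l$-th coordinate is the median of $K_{e_l}(y,\cdot)$. Set $Z_L=Z(L,\cdot)$.

Write $m^s=m|_E$ with $E$ a Lebesgue-null Borel set. We use Fubini's theorem and uniqueness of disintegration. For almost every $L$, the section $E_L$ is null, $\nu_L^s=\nu_L|_{E_L}$, and
$$\nu_{(L;v)}|_{E_L\times\mathbb R}=\big(x\mapsto(x,\langle Z_L(x),v\rangle)\big)\sharp\nu_L^s\tag{6}$$
for all rational $v$.

The right side of (6) is weakly continuous in $v$, so it is at most $\nu_{(L;v)}$ for every $v$. It is carried by $E_L\times\mathbb R$ and has the same mass as the left side. Thus (6) holds for every $v$.

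Finally, if $\gamma$ is as in the statement, its $x$-marginal is at most $\nu_L^s$. So $\gamma$ is dominated by the left side of (6). □

*Proof of Theorem 1.* *Part (i).* Choose $L$ such that $\nu_L$ is singular and Lemma 2 applies. Set $\pi=Z_L\sharp\nu_L$. By the lemma, the last marginal of $\nu_{(L;v)}$ is $P_v\sharp\pi$ for every $v$.

By consistency, $P_\xi\sharp\nu_M$ depends only on $M^T\xi$, and equals the last marginal of $\nu_{(L;M^T\xi)}$. Hence $P_\xi\sharp\nu_M=P_\xi\sharp M\sharp\pi$. The Cramér–Wold theorem gives both $\nu_M=M\sharp\pi$ and uniqueness.

*Part (ii).* Let $A_j\in\mathbb R^{r\times d}$ delete the $j$-th coordinate. We first claim that
$$\nu_{A_jM}^{\rm th}=A_j\sharp\nu_M^{\rm th}\quad\text{for almost every }M.\tag{7}$$
For each $M$, Lemma 1 shows that this identity holds at $GM$ for almost every invertible $G$. By Fubini's theorem, there is one invertible $G$ for which it holds at $GM$ for almost every $M$. This proves (7).

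Let $f(M)=\widehat{\nu_M^{\rm th}}(e_d)$. For each $j<d$, (7) shows that $f$ agrees almost everywhere with a function that does not involve the $j$-th row of $M$. Integrating these rows successively against a Gaussian density gives a function $g$ such that $f(L;v)=g(v)$ for almost every $(L,v)$.

Fix $L$ such that Lemma 2 applies and such that, for almost every $v$,
$$f(L;v)=g(v)\qquad\text{and}\qquad A_d\sharp\nu_{(L;v)}^{\rm th}=\nu_L^{\rm th}.$$
Set $\pi=Z_L\sharp\nu_L^{\rm th}$. Thin measures on $\mathbb R^r$ are singular. For these $v$, Lemma 2 thus applies to $\gamma=\nu_{(L;v)}^{\rm th}$, and shows that its last marginal is $P_v\sharp\pi$. Hence $g=\hat\pi$ almost everywhere, that is,
$$\widehat{\nu_M^{\rm th}}(e_d)=\hat\pi(M^Te_d)\quad\text{for almost every }M.$$
Replace $M$ by $GM$, where $G$ ranges over the rational invertible matrices. For almost every $M$, the Fourier transforms of $\nu_M^{\rm th}$ and $M\sharp\pi$ then agree at all nonzero rational points. This proves (3).

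By continuity, $M\sharp\pi\le\nu_M$ for every $M$. By (3) and Lemma 1, $M\sharp\pi^{\rm th}=M\sharp\pi$ for almost every $M$. Comparing masses shows that $\pi$ is thin.

Finally, let $\rho$ be thin with $M\sharp\rho\le\nu_M$ for all $M$. Then $L\sharp\rho$ is thin, so $L\sharp\rho\le\nu_L^{\rm th}$. Apply Lemma 2 to $\gamma=(L;e_l)\sharp\rho$ for $l=1,\dots,N$. It gives $Z_L(Lu)=u$ for $\rho$-almost every $u$. Therefore $\rho=Z_L\sharp L\sharp\rho\le\pi$. □

## C Proofs of Section 4

*Preparatory results.* We use Kallenberg's representation theorem.

**Theorem B** ([13, Theorem 3.15])**.** *Let $Z$ be an $\mathbb R^k$-valued process on $[0,1]$ that is continuous in probability, with $Z(0)=0$. Assume that, for each $N$, its increments over the $N$ consecutive intervals of length $1/N$ are exchangeable. Then $Z$ has the finite-dimensional laws of*
$$t\mapsto at+\Gamma H(t)+\sum_{j\ge1}c_j\,(1_{U_j\le t}-t).$$
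*Here $H$ is a standard $k$-dimensional Brownian bridge, and the $U_j$ are independent and uniform on $[0,1]$. The coefficients $a,c_j\in\mathbb R^k$ and $\Gamma\in\mathbb R^{k\times k}$ are random, with $\sum_j|c_j|^2<\infty$ almost surely. The bridge, the sequence $(U_j)$ and the family of coefficients are independent.*

Let $Q:\mathbb R^{k2^{n+1}}\to\mathbb R^{k2^n}$ add consecutive pairs of coordinates in each block. The cloud $XQ$ repeats each point of $X$ twice, so $\mu_{XQ}=\mu_X$. We call a sequence of probability measures $\rho_n$ on $\mathbb R^{k2^n}$, $n\ge1$, *exchangeable* if $Q\sharp\rho_{n+1}=\rho_n$ and each $\rho_n$ is invariant under separate permutations within the $k$ blocks.

**Lemma 3.** *Let $(\rho_n)$ be exchangeable. Suppose that there are $p>0$ and a continuous rule $F$ with $F(\delta_0)=\delta_0$, such that $p\,x\sharp\rho_n\le F(\mu_x)$ for all $n$ and all $x\in\mathbb R^{1\times k2^n}$. Then there is a sampling operation $S$ such that $S(\mu_X)=X\sharp\rho_n$ for all clouds $X$ of size $2^n$, in any dimension.*

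*Proof.* Kolmogorov's extension theorem gives a process $Z=(Z_i)_{i\in I}$ on the dyadic rationals of $[0,1]$, with $Z(0)=0$, whose increments at level $n$ have law $\rho_n$.

The law of $Z_i(t+h)-Z_i(t)$ is at most $p^{-1}F(\alpha)$, where $\alpha_i=(1-h)\delta_0+h\delta_1$ and the other entries of $\alpha$ are $\delta_0$. As $h\to0$, $F(\alpha)$ tends to $\delta_0$. So $Z$ is uniformly continuous in probability and extends to $[0,1]$. Approximation by dyadic points shows that the extension satisfies the assumptions of Theorem B.

Given $X$, let $f_i:[0,1]\to\mathbb R^d$ be dyadic step functions whose laws under Lebesgue measure are the entries of $\mu_X$. Since $(\rho_n)$ is exchangeable, the law of $\sum_i\int f_i\,dZ_i$ is $X\sharp\rho_n$ for every such choice. We choose the $f_i$ to depend on disjoint groups of binary digits, so that they are independent random variables on $[0,1]$.

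By Theorem B, $X\sharp\rho_n$ is the law of
$$\sum_ia_im_i+\sum_i\int f_i\,d(\Gamma H)_i+\sum_{i,j}c_{ij}\big(f_i(U_j)-m_i\big),$$
where $c_{ij}$ is the $i$-th coordinate of $c_j$. The vectors $f_i(U_j)$ are independent samples from the inputs. Given the coefficients, the middle term is a centered Gaussian vector independent of these samples, with covariance
$$\sum_{i,i'}(\Gamma\Gamma^T)_{ii'}\operatorname{Cov}(f_i,f_{i'})=\sum_i(\Gamma\Gamma^T)_{ii}\,\Sigma_i.$$
This is (2), with $b_i=(\Gamma\Gamma^T)_{ii}^{1/2}$. □

*Proof of Theorem 2.* For each $n$, the map $X\mapsto B(\mu_X)$ on clouds of size $2^n$ is a consistent family, by Proposition 1. The rule of $B$ is continuous by (1).

*Part (i).* Let $\pi_n$ be the measure given by Theorem 1(ii), and let $p_n$ be its mass. By maximality, $\pi_n$ is invariant under permutations within blocks. The measure $Q\sharp\pi_{n+1}$ is thin, and
$$X\sharp Q\sharp\pi_{n+1}\le B(\mu_{XQ})=B(\mu_X).$$
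Maximality gives $Q\sharp\pi_{n+1}\le\pi_n$.

So $p_n$ decreases to a limit $p$. For fixed $n$, the measures $Q^j\sharp\pi_{n+j}$ decrease in $j$, and converge in total variation to a measure $\bar\pi_n\le\pi_n$ of mass $p$. If $p=0$, then $B$ is spreading by (3), and we take $D=B$ and $S\equiv\delta_0$.

If $p>0$, the sequence $\rho_n=\bar\pi_n/p$ satisfies the assumptions of Lemma 3. We obtain a sampling operation $S$ with
$$pS(\mu_X)=X\sharp\bar\pi_n\le B(\mu_X).$$
The measures $S(\mu_X)$ are thin. This forces $b_i=0$ almost surely, because otherwise a cloud with invertible covariances would give an absolutely continuous component.

Every tuple $\mu$ is a weak limit of uniformly bounded clouds of sizes $2^n$. Since $B$ and $S$ are continuous, $pS(\mu)\le B(\mu)$ for all $\mu$.

If $p=1$, then $B=S$, and we may take $D=B^\circ$. Otherwise, $D=(B-pS)/(1-p)$ is a continuous operation that commutes with linear maps, so it is slice-wise. By (3), the thin part of $D(\mu_X)$ has mass $(p_n-p)/(1-p)$ for almost every $X$ of size $2^n$. Thus $D$ is spreading.

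*Part (ii).* By (3), the assumption gives $p_n=1$ for all $n$. Hence $p=1$.

*Part (iii).* Theorem 1(i) gives probability measures $\rho_n$ such that $B(\mu_X)=X\sharp\rho_n$. By uniqueness, they form an exchangeable sequence. Lemma 3 with $p=1$, followed by continuity, shows that $B$ is a sampling operation. □

*Proof of Theorem 3.* Sampling rules work in every dimension by Proposition 2. Conversely, suppose that $F$ does. Let $\rho_n$ be the output, in dimension $k2^n$, for the cloud given by the identity matrix. By (1), $x\sharp\rho_n=F(\mu_x)$ for every row vector $x$.

This identity determines $\rho_n$, so $(\rho_n)$ is exchangeable. By Lemma 3, $F$ agrees with a sampling rule on all clouds of size $2^n$. By continuity, the two rules agree everywhere. □

*Proof of Corollary 1.* Let $F$ be the rule of $B$, and let $\alpha,\beta$ be finitely supported laws on $\mathbb R$. Place $\alpha$ on $\mathbb Re_1$ and $\beta$ on $\mathbb Re_2$. By (1), the first two coordinates of the output have laws $\alpha$ and $\beta$, and their sum has law $F(\alpha,\beta)$. So $F(\alpha,\beta)$ is finitely supported.

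It follows that $B(\mu_X)$ is finitely supported for every cloud $X$. By Theorem 2(ii), $B$ has the form (2).

The identity $F(\delta_1,\delta_0)=\delta_1$ gives $a_1=1$. Next apply $F(\alpha,\delta_0)=\alpha$ with $\alpha$ uniform on $\{-1,1\}$. Given the coefficients, the variable in (2) has modulus one. Its second and fourth moments give
$$b_1^2+\sum_jc_{1j}^2=1,\qquad 3-2\sum_jc_{1j}^4=1.$$
So $b_1=0$, and exactly one $c_{1j}$ is nonzero, with value $\pm1$. A centered $\alpha$ with nonzero third moment shows that this value is almost surely $1$. The second input is treated in the same way. Thus (2) is the law of the sum of two independent samples. □

## D Proof of Theorem 4

*Notations.* The first inequality follows by taking $\nu=\sum_i\lambda_i\mu_i$. For the second, assume $\mathrm{Inc}(F)<\infty$ and fix $\varepsilon>7\,\mathrm{Inc}(F)$. The letter $C$ denotes absolute constants.

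For a signed measure $\rho$ of zero mass, let $\|\rho\|$ be the supremum of $\int\varphi\,d\rho$ over 1-Lipschitz functions $\varphi$. Then $W_1(\alpha,\beta)=\|\alpha-\beta\|$. The notation $O(t)$ stands for a measure of norm at most $Ct$.

Let $u=(u_i)_{i\in I}$ be a tuple of bounded random variables, on a probability space that we enlarge when needed. We write $|u|=\max_i\|u_i\|_\infty$, and $F(u)$ for the value of $F$ at the laws of the $u_i$. The tuple is *balanced* if the $u_i$ have the same mean, and *diagonal* if they have the same law.

For balanced $u,v$, there are random variables $U,V,T$ with laws $F(u)$, $F(v)$, $F(u+v)$ such that
$$\mathbb E|T-U-V|\le\varepsilon(|u|+|v|).\tag{8}$$
To see this, center the vectors $u_ie_1+v_ie_2$. They then lie in a ball of radius $2(|u|+|v|)$. Rescale, apply the definition of $\mathrm{Inc}(F)$, and glue optimal couplings in the three prescribed directions. The resulting constant is $2(2+\sqrt2)<7$.

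Put $\Delta(u,K)=\int\operatorname{dist}(\cdot,K)\,dF(u)$. It vanishes if $u$ is diagonal with values in $K$. By (8),
$$\Delta(u+v,K+K')\le\Delta(u,K)+\Delta(v,K')+\varepsilon(|u|+|v|).\tag{9}$$

*Overview of the proof.* We use (9) to locate the outputs, and deduce that $F$ is nearly affine. We then halve the support of an input. This gives a contraction inequality for the worst-case error.

**Lemma 4.** *Let $u$ be balanced with $|u|\le1$, and suppose that $u$ vanishes on an event $A$, possibly empty. Let $K=[-3,3]\cup\{15\}$. Then*
$$\Delta(u,[-3,3])\le5\varepsilon,\qquad\Delta(u+15\cdot1_A,K)\le C\varepsilon.$$

*Proof.* We use dithered quantization [20]. Let $\xi$ be uniform on $[-1,1]$ and independent of $(u,A)$. Define $a,b,c$ to be zero on $A$, and on $A^c$ set
$$a_i=\operatorname{sign}(u_i+\xi),\qquad b_i=u_i+\xi-a_i,\qquad c_i=-\xi.$$
On $A^c$ and given $u$, the variable $a_i\in\{-1,1\}$ has mean $u_i$, and $b_i$ is uniform on $[-1,1]$. So $a,b,c$ are diagonal and bounded by one, and $u=a+b+c$. The first bound follows from (9).

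The three tuples remain diagonal after adding $5\cdot1_A$ to each. For $u'=u+15\cdot1_A$, (9) thus gives $\Delta(u',K_1)\le C\varepsilon$, where $K_1=[-3,11]\cup\{15\}$.

Adding the diagonal tuple $15\cdot1_A$ directly to $u$ gives $\Delta(u',K_2)\le C\varepsilon$, where $K_2=[-3,3]\cup[12,18]$. We conclude with the elementary inequality
$$\operatorname{dist}(\cdot,K)\le6\operatorname{dist}(\cdot,K_1)+6\operatorname{dist}(\cdot,K_2).\qquad\square$$

In particular, by scaling, $\|F(u)-\delta_0\|\le(3+5\varepsilon)|u|$ for every balanced $u$. This shows that all the suprema below are finite.

**Lemma 5.** *Let $\alpha,\beta$ be balanced tuples of laws, all supported in an interval of length $\ell$. For $t\in[0,1]$,*
$$F(t\alpha+(1-t)\beta)=tF(\alpha)+(1-t)F(\beta)+O(\varepsilon\ell).$$

*Proof.* By covariance, we may work in $[-1,1]$. Let $u,v$ be balanced and bounded by one, with $u=0$ on $A$ and $v=0$ on $A^c$. We first show that
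$$F(u+v)+\delta_0=F(u)+F(v)+O(\varepsilon).\tag{10}$$

Apply (8) to $u+15\cdot1_A$ and $v+15\cdot1_{A^c}$, whose sum is $u+v+15$. Let $U',V'$ be nearest points of $K$ to $U,V$. By Lemma 4,
$$\mathbb E|U-U'|+\mathbb E|V-V'|+\mathbb E|T-U'-V'|+\mathbb E\operatorname{dist}(T,[12,18])\le C\varepsilon.$$
If neither $U'$ nor $V'$ equals $15$, then $U'+V'\le6$. This event therefore has probability at most $C\varepsilon$.

Let $\varphi$ be 1-Lipschitz and 15-periodic, with $\varphi(0)=0$. It is bounded by $15$, and outside that event $\varphi(U'+V')=\varphi(U')+\varphi(V')$. Hence
$$|\mathbb E\varphi(T)-\mathbb E\varphi(U)-\mathbb E\varphi(V)|\le C\varepsilon.$$
By (8), adding a diagonal tuple with values in $\{0,15\}$ to $u$, $v$ or $u+v$ changes the integral of $\varphi$ by at most $C\varepsilon$. So (10) holds when tested against $\varphi$.

Any 1-Lipschitz $\psi$ with $\psi(0)=0$ agrees on $[-3,3]$ with such a $\varphi$, and then $|\psi-\varphi|\le2\operatorname{dist}(\cdot,[-3,3])$. The first bound of Lemma 4 completes the proof of (10).

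Set $g_\alpha(t)=F(t\alpha+(1-t)\delta_0)-\delta_0$. For $s+t\le1$, (10) gives
$$F(s\alpha+t\beta+(1-s-t)\delta_0)-\delta_0=g_\alpha(s)+g_\beta(t)+O(\varepsilon).\tag{11}$$
We now use Hyers' doubling argument [12]. Let $h(t)=g_\alpha(t)-tg_\alpha(1)$. Taking $\beta=\alpha$ in (11) gives
$$2h(t)=h(2t)+O(\varepsilon)\quad(t\le1/2),\qquad h(t)=-h(1-t)+O(\varepsilon).$$
So $\sup\|h\|\le\frac12\sup\|h\|+C\varepsilon$, and $h=O(\varepsilon)$. The same holds for $\beta$. Inserting these bounds in (11) with $s+t=1$ proves the lemma. □

*One nontrivial input.* Fix $i\in I$. For a single law $\alpha$ with mean $m$, let $[\alpha]_i$ be the tuple with $\alpha$ in position $i$ and $\delta_m$ elsewhere. Let $\ell(\alpha)$ be the diameter of the support of $\alpha$.

Let $\sigma$ be the uniform law on $\{-1,1\}$, and let $R\sim\sigma$. The tuple $[\sigma]_i$ is realized by the sum of two diagonal tuples. The first has all entries equal to $R/2$. The second has $R/2$ in position $i$ and $-R/2$ elsewhere.

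Any sum of two variables uniform on $\{-\frac12,\frac12\}$ has law $\lambda\sigma+(1-\lambda)\delta_0$ for some $\lambda\in[0,1]$. By (8), there is thus $\lambda_i\in[0,1]$ such that the error
$$\mathcal E(\alpha)=F([\alpha]_i)-\lambda_i\alpha-(1-\lambda_i)\delta_m$$
satisfies $\|\mathcal E(\sigma)\|\le\varepsilon$. By covariance, $\mathcal E(\alpha)=O(\varepsilon\ell(\alpha))$ whenever $\alpha$ is uniform on two points.

Suppose that $\alpha=t\beta+(1-t)\gamma$ with $t>0$. Let $b$ be the mean of $\beta$, and set $\alpha'=t\delta_b+(1-t)\gamma$. Entry by entry,
$$[\alpha]_i+t[\delta_b]_i=[\alpha']_i+t[\beta]_i.$$
Divide by $1+t$ and apply Lemma 5 to both sides. This gives
$$\mathcal E(\alpha)=\mathcal E(\alpha')+t\,\mathcal E(\beta)+O(\varepsilon\ell(\alpha)).\tag{12}$$

Let $\eta$ be the supremum of $\|\mathcal E(\alpha)\|/\ell(\alpha)$ over laws that are not Dirac masses. Let $\eta_2$ be the same supremum over two-point laws. Note that $\mathcal E$ vanishes on Dirac masses.

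If $\alpha=q\delta_x+(1-q)\delta_y$ with $0<q\le1/2$, apply (12) with $t=2q$ and $\beta=(\delta_x+\delta_y)/2$. Then $\alpha'$ has at most two atoms, and $\ell(\alpha')\le\ell(\alpha)/2$. Hence $\eta_2\le\eta_2/2+C\varepsilon$.

For a general $\alpha$, split its support at the midpoint. This gives $\alpha=t\beta+(1-t)\gamma$ with $\ell(\beta),\ell(\gamma)\le\ell(\alpha)/2$. Let $b,c$ be the means of $\beta,\gamma$. Two applications of (12) give
$$\mathcal E(\alpha)=\mathcal E(t\delta_b+(1-t)\delta_c)+t\,\mathcal E(\beta)+(1-t)\,\mathcal E(\gamma)+O(\varepsilon\ell(\alpha)).$$
Hence $\eta\le\eta_2+\eta/2+C\varepsilon$. Together, the two inequalities give $\eta\le C\varepsilon$.

*General inputs.* Let $\alpha$ be a tuple of centered laws on $[-1,1]$. Let $\alpha^{(j)}$ keep its first $j$ entries and replace the others by $\delta_0$. Then
$$\tfrac12\alpha^{(j)}+\tfrac12\delta_0=\tfrac12\alpha^{(j-1)}+\tfrac12[\alpha_j]_j.$$
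Apply Lemma 5 to both sides and sum over $j$. With the bound on $\eta$, we obtain
$$F(\alpha)=\delta_0+\sum_{i\in I}\lambda_i(\alpha_i-\delta_0)+O(k\varepsilon).$$
Taking all $\alpha_i=\sigma$ shows that $|1-\sum_i\lambda_i|\le Ck\varepsilon$. Since the $\lambda_i$ are nonnegative, $\lambda$ lies within $\ell^1$ distance $Ck\varepsilon$ of $\Lambda_I$. Therefore $\mathrm{Dev}(F)\le Ck\varepsilon$. Letting $\varepsilon\downarrow7\,\mathrm{Inc}(F)$ completes the proof. □

## References

1. Alberti, G.: Rank one property for derivatives of functions with bounded variation. Proc. Roy. Soc. Edinburgh Sect. A **123**, 239–274 (1993)
2. Alberti, G., Marchese, A.: On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. Geom. Funct. Anal. **26**, 1–66 (2016)
3. Barański, K., Gutman, Y., Śpiewak, A.: A probabilistic Takens theorem. Nonlinearity **33**, 4940–4966 (2020)
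4. Bennett, J., Carbery, A., Tao, T.: On the multilinear restriction and Kakeya conjectures. Acta Math. **196**, 261–302 (2006)
5. Bonneel, N., Rabin, J., Peyré, G., Pfister, H.: Sliced and Radon Wasserstein barycenters of measures. J. Math. Imaging Vision **51**, 22–45 (2015)
6. Bretagnolle, J., Dacunha-Castelle, D., Krivine, J.-L.: Lois stables et espaces $L^p$. Ann. Inst. H. Poincaré Sect. B **2**, 231–259 (1966)
7. De Philippis, G., Rindler, F.: On the structure of $\mathscr A$-free measures and applications. Ann. of Math. **184**, 1017–1039 (2016)
8. Falconer, K.: Techniques in Fractal Geometry. Wiley (1997)
9. Gardner, R.J., Hug, D., Weil, W.: Operations between sets in geometry. J. Eur. Math. Soc. **15**, 2297–2352 (2013)
10. Helgason, S.: The Radon Transform. Birkhäuser (1980)
11. Hopper, J.S.: Sliced Wasserstein geodesics and equivalence Wasserstein and sliced Wasserstein metrics. Preprint arXiv:2407.07219 (2024)
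12. Hyers, D.H.: On the stability of the linear functional equation. Proc. Nat. Acad. Sci. USA **27**, 222–224 (1941)
13. Kallenberg, O.: Probabilistic Symmetries and Invariance Principles. Springer (2005)
14. Kitagawa, J., Takatsu, A.: Sliced optimal transport: is it a suitable replacement? Preprint arXiv:2311.15874 (2023)
15. Kolouri, S., Park, S.R., Rohde, G.K.: The Radon cumulative distribution transform and its application to image classification. IEEE Trans. Image Process. **25**, 920–934 (2016)
16. Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press (1995)
17. McConway, K.J.: Marginalization and linear opinion pools. J. Amer. Statist. Assoc. **76**, 410–414 (1981)
18. Park, S., Slepčev, D.: Geometry and analytic properties of the sliced Wasserstein space. Preprint arXiv:2311.05134 (2023)
19. Schoenberg, I.J.: Metric spaces and completely monotone functions. Ann. of Math. **39**, 811–841 (1938)
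20. Schuchman, L.: Dither signals and their effect on quantization noise. IEEE Trans. Commun. Technol. **12**, 162–165 (1964)
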